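# A short proof of eventual linear convergence for an exchange algorithm in superresolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Flinth, de Gournay and Weiss showed that an exchange algorithm for total variation minimization eventually converges linearly. Their hypotheses are a convex data term with Lipschitz gradient, $C_0^2$ measurement functions, and a unique sparse solution with a non-degenerate dual certificate. We give a short, self-contained proof under the same hypotheses. Comparing two consecutive dual iterates shows that, after finitely many steps, every iteration contracts the optimality gap by an explicit factor.

## I. THE EXCHANGE ALGORITHM

Let $\Omega\subseteq\mathbb R^d$ be open and bounded, and let $\mathcal M(\Omega)$ be the dual of $C_0(\Omega)$, with the total variation norm $\|\cdot\|_{\mathcal M}$. Measurement functions $a=(a_1,\dots,a_m)$ in $C_0(\Omega)$ define $A\mu=\int a\,d\mu$ and $(A^*q)(x)=\langle q,a(x)\rangle$. Given a convex function $f$ on $\mathbb R^m$, the problem of interest and its dual are

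$$\min_{\mu\in\mathcal M(\Omega)} J(\mu):=\|\mu\|_{\mathcal M}+f(A\mu),\tag{$\mathcal P$}$$

$$\sup_{q\in\mathbb R^m,\ \|A^*q\|_\infty\le1}-f^*(q).\tag{$\mathcal D$}$$

A quadratic $f$ gives the BLASSO used in superresolution [2]. Flinth, de Gournay and Weiss [4], [5] solve $(\mathcal P)$ on a growing sequence of finite grids $\Omega_k\subseteq\Omega$.

### Algorithm A

1) Compute a minimizer $\mu_k$ of $J$ over $\mathcal M(\Omega_k)$, and a maximizer $q_k$ of $-f^*$ subject to $|A^*q|\le1$ on $\Omega_k$. Call these problems $(\mathcal P_k)$ and $(\mathcal D_k)$.
2) Collect in $X_k$ the local maximizers of $|A^*q_k|$ whose value is larger than $1$, and put $\Omega_{k+1}=\Omega_k\cup X_k$.
3) Increase $k$ and return to 1).

This is an exchange method of semi-infinite programming [6], closely related to the conditional gradient method [3]. Its eventual linear rate was announced in [4] and proved in [5]. That proof relates the dual error to several distances between $\Omega_k$, $X_k$ and the support of the solution. A covering argument then counts the iterations needed to shrink the region in which points are inserted.

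Pieper and Walter [9] independently obtained a linear rate by building a primal descent direction that moves mass onto the inserted point; see also [1], [7]. They need only one insertion per iteration, a variant not treated here. On the other hand, they require local strong convexity of $f$, which [4] does not.

The proof below needs neither a covering argument nor a descent direction.

## II. THE LINEAR RATE

We work under the hypotheses of [4]. Convexity of $f$ and openness of $\Omega$ are implicit there and explicit in [5].

1) The convex function $f:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$.
2) Each $a_j$ lies in $C_0^2(\Omega):=C_0(\Omega)\cap C^2(\Omega)$.
3) The only solution of $(\mathcal P)$ is $\mu^*=\sum_{i=1}^s\alpha_i^*\delta_{\xi_i}$, with support $\xi=\{\xi_1,\dots,\xi_s\}$.
4) For the solution $q^*$ of $(\mathcal D)$, the function $|A^*q^*|$
   - a) takes the value $1$ only on $\xi$;
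   - b) is strongly concave near every $\xi_i$.

Optimality forces $|A^*q^*|=1$ on $\xi$, as recalled in Section III-A. We can therefore fix disjoint closed balls $B_i\subseteq\Omega$ centered at $\xi_i$, and constants $\gamma,\Lambda>0$, such that on each $B_i$

$$A^*q^*\neq0,\qquad \nabla^2|A^*q^*|\prec-\gamma\,\mathrm{Id},\qquad a\text{ is $\Lambda$-Lipschitz}.$$

Set

$$e_k=\inf(\mathcal P_k)-\inf(\mathcal P),\qquad K=\frac{L\Lambda^2\|\mu^*\|_{\mathcal M}}{\gamma},\qquad \kappa=\frac{\gamma^2}{8L\Lambda^2}.$$

As in [4], the algorithm is in a *$\tau$-regime* once every point it adds from then on is within distance $\tau$ of $\xi$.

**Theorem II.1.** *Under assumptions 1)–4), there is an $N$ such that the following hold for Algorithm A.*

1) *For every $\tau>0$, a $\tau$-regime is reached in finitely many iterations.*
2) *For $k\ge N$, the function $|A^*q_k|$ has exactly one local maximizer $x_k^i$ in each $B_i$. These are precisely its local maximizers of value at least $1$, and*
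$$\Omega_{k+1}=\Omega_k\cup\{x_k^1,\dots,x_k^s\}.$$
3) *For $0<\tau\le1$ and all $k\ge N+2(1+K)\log(\tau^{-1})$, the algorithm is in a $\tau$-regime, with*
$$\|x_k^i-\xi_i\|_2\le\tau\ \text{ for all } i,\qquad \inf(\mathcal P_k)\le\inf(\mathcal P)+\kappa\tau^2.$$

*Moreover, $e_{k+1}\le\frac{K}{1+K}\,e_k$ for every $k\ge N$.*

This is Theorem II.1 of [4], with explicit rate constants and a contraction at each step.

In 2), the point $x_k^i$ is new if its value exceeds $1$, and otherwise it is already in the grid. The second case cannot be excluded: if $\xi\subseteq\Omega_0$, the grid never changes. The long version [5] defines $X_k$ with the threshold "$\ge1$". Our proof applies unchanged to that convention, and 2) then reads $X_k=\{x_k^1,\dots,x_k^s\}$.

## III. PROOF OF THE THEOREM

The idea is that $|A^*q_{k+1}|$ is at most $1$ at the peaks of $|A^*q_k|$. By concavity, it can exceed $1$ near those peaks only by $O(\|q_{k+1}-q_k\|_2^2)$. Duality turns this into $e_{k+1}\le K(e_k-e_{k+1})$.

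### A. Duality

**Lemma III.1.** *We have $|A^*q_k|=1$ on $\operatorname{supp}\mu_k$ and $|A^*q^*|=1$ on $\xi$. Furthermore,*

$$\|q_{k+1}-q_k\|_2^2\le2L(e_k-e_{k+1}),\qquad\|q^*-q_k\|_2^2\le2Le_k,\tag{1}$$

$$e_k\le\sum_{i=1}^s|\alpha_i^*|\,\big(|A^*q_k|(\xi_i)-1\big).\tag{2}$$

*Proof.* Let $(\mu,S)$ be $(\mu_k,\Omega_k)$ or $(\mu^*,\Omega)$, and put $q=\nabla f(A\mu)$. Comparing $\mu$ with $\mu+t\delta_x$ for $x\in S$, and with $(1+t)\mu$, as $t\to0^\pm$, gives

$$|A^*q|\le1\text{ on }S,\qquad\langle q,A\mu\rangle=-\|\mu\|_{\mathcal M}.$$

Hence $|A^*q|=1$ on $\operatorname{supp}\mu$. By convexity, $f^*(q)=\langle q,A\mu\rangle-f(A\mu)=-J(\mu)$.

For any $p\in\mathbb R^m$, let $h=(p-q)/L$. Since $f(A\mu+h)\le f(A\mu)+\langle q,h\rangle+\frac L2\|h\|_2^2$,

$$f^*(p)\ge\langle p,A\mu+h\rangle-f(A\mu+h)\ge\langle p,A\mu\rangle-f(A\mu)+\tfrac1{2L}\|p-q\|_2^2.$$

Adding $-f^*(q)=J(\mu)$ yields

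$$f^*(p)-f^*(q)\ge\tfrac1{2L}\|p-q\|_2^2+\int\big(1-|A^*p|\big)\,d|\mu|.\tag{3}$$

The integral is nonnegative when $|A^*p|\le1$ on $\operatorname{supp}\mu$. So $q$ is the unique dual solution on $S$, that is, $q=q_k$ or $q=q^*$ respectively. In particular, $e_k=f^*(q^*)-f^*(q_k)$.

Now (3) with $\mu=\mu_k$ and $p\in\{q_{k+1},q^*\}$ gives (1). With $\mu=\mu^*$ and $p=q_k$ it gives (2). ∎

### B. Convergence and localization

**Lemma III.2.** *We have $e_k\to0$, $q_k\to q^*$, and $\mu_k\to\mu^*$ in the weak-$*$ topology.*

*Proof.* By (1), the nonnegative sequence $(e_k)$ is nonincreasing, and so $q_{k+1}-q_k\to0$. If $\|A^*q_k\|_\infty>1$, this norm is attained at a point of $X_k$, where $|A^*q_{k+1}|\le1$. Thus, in every case,

$$\|A^*q_k\|_\infty\le1+\|A^*(q_{k+1}-q_k)\|_\infty=1+o(1).$$

Then (2) gives $e_k\to0$, and (1) gives $q_k\to q^*$.

Every bounded minimizing sequence of $J$ converges weak-$*$ to $\mu^*$, by the Banach–Alaoglu theorem, weak-$*$ lower semicontinuity of $J$, and uniqueness. If $f$ is bounded below, $(\mu_k)$ is such a sequence and we are done.

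In general, put $r_k=\|A(\mu_k-\mu^*)\|_2$ and $\nu_k=\mu^*+(\mu_k-\mu^*)/\max(1,r_k)$. By convexity, $(\nu_k)$ is minimizing. Since $A\nu_k$ is bounded, so is $\|\nu_k\|_{\mathcal M}=J(\nu_k)-f(A\nu_k)$. Hence $\nu_k\to\mu^*$ weak-$*$. It follows that $\min(1,r_k)=\|A(\nu_k-\mu^*)\|_2\to0$, so $\nu_k=\mu_k$ for large $k$. ∎

*Proof of assertion 2).* By Lemma III.2, $A^*q_k\to A^*q^*$ uniformly on $\Omega$ and in $C^2$ on each $B_i$. By 4a) and because $A^*q^*\in C_0(\Omega)$, the supremum of $|A^*q^*|$ outside the interiors of the balls is less than $1$. So there is an $N$ such that $e_N\le\kappa$ and, for all $k\ge N$:

- (a) $|A^*q_k|<1$ outside the interiors of the $B_i$;
- (b) on each $B_i$, the function $A^*q_k$ has the same constant sign as $A^*q^*$, and $\nabla^2|A^*q_k|\preceq-\gamma\,\mathrm{Id}$;
- (c) $\mu_k$ has an atom $y_k^i$ in each $B_i$.

For (c), test the weak-$*$ convergence against a continuous function supported in $B_i$ and equal to $1$ at $\xi_i$.

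Let $x_k^i$ maximize $|A^*q_k|$ over $B_i$. Its value is at least $|A^*q_k|(y_k^i)=1$, so it is an interior point by (a). By (b), it is the only local maximizer in $B_i$. If its value exceeds $1$, then $x_k^i\in X_k$. Otherwise $y_k^i$ is also a maximizer, so $x_k^i=y_k^i\in\Omega_k$. In both cases $x_k^i\in\Omega_{k+1}$. By (a), no other local maximizer has value at least $1$. ∎

### C. Contraction

*Proof of the remaining assertions.* Fix $k\ge N$ and $i$. Write $t=\|x_k^i-\xi_i\|_2$, and let $p$ be either $q_{k+1}$ or $q^*$. We use three facts:

- $|A^*p|(x_k^i)\le1$, because $x_k^i\in\Omega_{k+1}$.
- On $B_i$, the function $|A^*p|-|A^*q_k|=\pm A^*(p-q_k)$ is $\Lambda\|p-q_k\|_2$-Lipschitz.
- On $B_i$, the function $|A^*q_k|$ is $\gamma$-strongly concave, with its maximum at $x_k^i$.

Applied in this order, they give

$$\begin{aligned}|A^*p|(\xi_i)-1&\le|A^*p|(\xi_i)-|A^*p|(x_k^i)\\&\le\Lambda\|p-q_k\|_2\,t+|A^*q_k|(\xi_i)-|A^*q_k|(x_k^i)\\&\le\Lambda\|p-q_k\|_2\,t-\tfrac\gamma2t^2.\end{aligned}\tag{4}$$

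First take $p=q_{k+1}$. Maximizing the right-hand side over $t$ and using (1), we get

$$|A^*q_{k+1}|(\xi_i)-1\le\frac{\Lambda^2}{2\gamma}\|q_{k+1}-q_k\|_2^2\le\frac{L\Lambda^2}{\gamma}(e_k-e_{k+1}).$$

Inserting this in (2) at index $k+1$ gives

$$e_{k+1}\le K(e_k-e_{k+1}),\qquad\text{that is,}\qquad e_{k+1}\le\frac K{1+K}\,e_k.\tag{5}$$

Next take $p=q^*$. The left-hand side of (4) vanishes, so $t\le2\Lambda\|q^*-q_k\|_2/\gamma$. By (1), this implies $\kappa t^2\le e_k$. Combining this with (5), $e_N\le\kappa$ and $\frac K{1+K}\le\exp\big(-\frac1{1+K}\big)$, we obtain

$$\kappa\,\|x_k^i-\xi_i\|_2^2\le e_k\le\kappa\exp\Big(-\frac{k-N}{1+K}\Big)\qquad\text{for all }k\ge N\text{ and all }i.$$

The last term is at most $\kappa\tau^2$ whenever $k\ge N+2(1+K)\log(\tau^{-1})$. By 2), only the points $x_k^i$ are added to the grid. This proves 3), and 1) follows from 3). ∎

## IV. STOPPING AND PRUNING

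The proof has two by-products, both under assumptions 1)–4).

First, (5) bounds the remaining error by the last observed decrease:

$$J(\mu_{k+1})-J(\mu^*)\le K\big(J(\mu_k)-J(\mu_{k+1})\big),\qquad k\ge N.$$

This justifies, asymptotically, stopping when the objective stagnates. It is not a computable certificate, since $K$ and $N$ depend on the solution.

Second, the proof uses the update rule only through $\operatorname{supp}\mu_k\cup X_k\subseteq\Omega_{k+1}$, apart from the formula for $\Omega_{k+1}$ in 2). One may therefore discard the points of zero weight, as in [9], and set $\Omega_{k+1}=\operatorname{supp}\mu_k\cup X_k$. Theorem II.1 then holds with $\operatorname{supp}\mu_k$ in place of $\Omega_k$ in that formula.

## ATTRIBUTION

The theorem is due to Flinth, de Gournay and Weiss. Lemma III.1 is standard convex duality, and (2) is a form of [5, Prop. 3.3]. The conclusion of Lemma III.2, for $f$ bounded below, is contained in [5, Thm. 3.1]. Properties (a) and (b), and the bound on $\|x_k^i-\xi_i\|_2$ in terms of $\|q_k-q^*\|_2$, parallel [5, Prop. 3.7]. Quadratic decay of the current certificate around its peaks is also used in [9], [7]. Deriving a rate from a sufficient decrease and an error estimate, both in terms of the squared step length, is the classical scheme of Luo and Tseng [8].

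What this note adds is the use of (4) for consecutive dual iterates, which makes that scheme applicable to Algorithm A. None of the cited results is invoked in the proof.
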